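# A Sharp Breakdown Time for Approximate Message Passing on the Sparse Group LASSO

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Bu and Xu gave an approximate message passing (AMP) algorithm for the Sparse Group LASSO (SGL). Their convergence theorem sends the dimension $p$ to infinity before the number of iterations. We show that this order cannot be reversed. We consider Gaussian design and noise, a bounded i.i.d. signal, a fixed number of groups, and penalties in an interval just below the value at which the SGL solution vanishes. If an explicit constant $K_0$ exceeds one, then with probability tending to one the iterates approach the solution and later leave it for good. They leave at iteration $(1+o(1))\log p/(2\log K)$, where $K>1$ is the magnitude of a derivative of the state evolution map. Afterwards every second iterate is exactly zero. Such instances exist for every $\ell_1$ proportion $\gamma\in(0,1)$, whereas the instability $K>1$ never occurs for the LASSO or the Group LASSO. In the same regime, the iterates stay near the solution forever if $K_0<1$, or if the thresholds are computed from the current residual.

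## 1 Introduction

Consider the linear model $y=X\beta+w$, where $X$ is $n\times p$ and the predictors form $L$ groups of sizes $p_1,\dots,p_L$. The Sparse Group LASSO [13] is

$$
\hat\beta\in\arg\min_b\ \tfrac12\|y-Xb\|^2+\lambda N(b),\qquad N(b)=\gamma\|b\|_1+(1-\gamma)\sum_{l=1}^L\sqrt{p_l}\,\|b_l\| . \tag{1.1}
$$

The endpoints $\gamma=1$ and $\gamma=0$ give the LASSO and the Group LASSO.

Chen, Bu and Xu [6] proposed an AMP algorithm for (1.1), with thresholds computed in advance from a scalar recursion called state evolution. Their Theorem 2 states that, under Gaussian designs, the iterates satisfy

$$
\lim_{t\to\infty}\lim_{p\to\infty}\frac1p\|\beta^t-\hat\beta\|^2=0. \tag{1.2}
$$

This extends the LASSO theorem of [1] by means of the non-separable theory of [4]. A complex-valued version of the algorithm is studied in [7]. In practice a solver is run at fixed $p$, so we ask how fast $t$ may grow with $p$ in (1.2).

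Rush and Venkataramanan [12] proved state evolution for $t=o(\log p/\log\log p)$. Reeves [11] reached $t=o(\log p)$ for non-separable first-order methods under regularity conditions, and gave lower bounds showing that this scale can be tight within that general class. Li and Wei [9] reached polynomially many iterations for sparse regression with data-driven thresholds, and for robust regression. The closest earlier mechanism for failure is in [5], which explains non-rigorously how finite-size fluctuations destabilize AMP when the design has nonzero mean. Li, Fan and Wei [8] proved that AMP escapes an uninformative fixed point in logarithmic time in a spiked model. We know of no earlier proof that AMP, on a centered Gaussian design, reaches the minimizer of a convex problem and then abandons it.

We prove that the algorithm of [6] can do so. For penalties near the top of the SGL path, under the assumptions of Section 2, we find a sharp criterion for failure, the leading constant of the failure time, and the behavior at all later times. The cause is the interaction of the two penalties. More effective noise increases the norm of a soft-thresholded group, which weakens the group shrinkage and lets more signal through. The next noise level can then fall by more than the present one rose. State evolution does not see this, because it moves the threshold together with the noise level.

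Section 2 describes the algorithm. Section 3 states the results, Section 4 evaluates an example, and Section 5 lists open questions. The proofs are in the appendices and use no convergence theorem from [6].

## 2 Algorithm

### 2.1 Approximate Message Passing

We use the following special case of the assumptions of [6], and also allow a single group. The variables $X,\beta,w$ are independent.

- **(A1)** The entries of $X$ are i.i.d. $\mathcal N(0,1/n)$.
- **(A2)** The entries of $\beta$ are i.i.d. copies of a bounded variable $\Pi$ with $\mathbb E\Pi^2>0$.
- **(A3)** $w\sim\mathcal N(0,\sigma^2I_n)$ with $\sigma>0$.
- **(A4)** $n=\delta p+O(1)$ with $\delta>0$.
- **(A5)** $L$ is fixed and $p_l/p\to r_l>0$.

Let $\eta_\gamma(\cdot,\theta)$ be the proximal operator of $\theta N$. The algorithm starts from $(\beta^0,z^0)=(0,y)$ and iterates

$$
u^t=X^\top z^t+\beta^t,\qquad \beta^{t+1}=\eta_\gamma(u^t,\theta_t),\qquad z^{t+1}=y-X\beta^{t+1}+\omega_tz^t, \tag{2.1}
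$$

where $\omega_t=(\delta p)^{-1}\operatorname{div}\eta_\gamma(u^t,\theta_t)$.

To define the thresholds, let $\operatorname{soft}(u;a)=\operatorname{sign}(u)(|u|-a)_+$. Put $S=\operatorname{soft}(\Pi+\sqrt xZ;a)$, with $Z$ an independent standard normal variable, and

$$
P(x,a)=\mathbb P(S\ne0),\qquad v(x,a)=\mathbb ES^2,\qquad m(x,a)=\mathbb E[\Pi S].
$$

All three are smooth and positive for $x,a>0$. Evaluating them at $a=\gamma\theta$, set

$$
\tilde c(x,\theta)=1-\frac{(1-\gamma)\theta}{\sqrt v},\qquad c=\tilde c_+,\qquad F(x,\theta)=\sigma^2+\frac{\mathbb E\Pi^2-2cm+c^2v}{\delta}.
$$

For a parameter $\alpha>0$, the **state evolution** is

$$
x_0=\sigma^2+\mathbb E\Pi^2/\delta,\qquad \theta_t=\alpha\sqrt{x_t},\qquad x_{t+1}=F(x_t,\theta_t). \tag{2.2}
$$

Our $x_t$ is the $\tau_t^2$ of [6]. A star denotes evaluation at the fixed point. The **calibration** is $\lambda=\theta_*(1-c_*P_*/\delta)$, and $\hat\beta$ always denotes a minimizer of (1.1) at this $\lambda$.

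### 2.2 Proximal Operator and Derivative

On group $l$, the proximal operator is soft-thresholding at $\gamma\theta_t$ followed by multiplication by

$$
c_{t,l}=\Big(1-\frac{(1-\gamma)\theta_t\sqrt{p_l}}{\|\operatorname{soft}(u^t_l;\gamma\theta_t)\|}\Big)_+
$$

[6, Section 2.2]. Let $C_t$ be the diagonal matrix of these factors, and let $B_t=C_t\operatorname{diag}(\mathbf 1\{|u^t_j|>\gamma\theta_t\})$. The divergence equals $\operatorname{tr}B_t+\sum_{l:c_{t,l}>0}(1-c_{t,l})$. Thus (2.1) reads

$$
\beta^{t+1}=C_t\operatorname{soft}(X^\top z^t+\beta^t;\gamma\theta_t),\qquad z^{t+1}=y-X\beta^{t+1}+\omega_tz^t, \tag{2.3}
$$

with $\omega_t=\operatorname{tr}B_t/n+O(1/p)$.

We call $(c_{t,l},\omega_t,\theta_t)$ the *parameters* of step $t$. Let $M=2+\delta^{-1/2}$ and $\Omega=\{\|X\|_{\rm op}<M\}$. The complement of $\Omega$ has exponentially small probability. Suppose the parameters are held fixed, with $0\le c_{t,l}\le\bar c$ and $0\le\omega_t\le2\bar c/\delta$. On $\Omega$, the step (2.3) is then Lipschitz in $(\beta^t,z^t)$ with constant

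$$
\rho=\bar c\,(1+M^2+2/\delta).
$$

We always take $\bar c$ small enough that $\rho\le1/2$. If also $\|y\|\le C\sqrt p$, then changing the parameters by $\varepsilon$ changes one step by at most $C\varepsilon\sqrt p$, and

$$
\|\beta^t\|+\|z^t-y\|\le C\bar c\sqrt p . \tag{2.4}
$$

Constants $C$ do not depend on $p$, $t$ or $\bar c$.

## 3 Main Results

### 3.1 State Evolution and Its Stability

For $\gamma\in(0,1)$, let $\lambda_{\max}$ be the unique root of $\tilde c(x_0,\cdot)=0$, and put $\alpha_0=\lambda_{\max}/\sqrt{x_0}$. This is the top of the SGL path. Define

$$
K=-\partial_xF(x_*,\theta_*),\qquad K_0=\frac{mP}{\delta v}\Big|_{(x,a)=(x_0,\gamma\lambda_{\max})}.
$$

In $K$, the threshold is held fixed when differentiating. Write $T(a)=\mathbb E(Z-a)_+^2$. The range of $\alpha$ considered in [6] is

$$
\mathcal A(\gamma)=\big\{\alpha:\big(\sqrt{2T(\gamma\alpha)}-(1-\gamma)\alpha\big)^2\le\delta\big\}.
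$$

**Proposition 3.1.** *Let $\gamma\in(0,1)$, and let $\alpha<\alpha_0$ be sufficiently close to $\alpha_0$. Then $\alpha\in\mathcal A(\gamma)$, the sequence $x_t$ decreases geometrically to $x_*<x_0$, and $c_*>0$. The calibrated penalty is continuous in $\alpha$ and lies in $(0,\lambda_{\max})$. As $\alpha\uparrow\alpha_0$, we have $x_*\to x_0$, $\lambda\to\lambda_{\max}$ and $K\to K_0$.*

So state evolution converges in this range whatever the value of $K_0$. The next result shows that $K>1$ is possible exactly when both penalties are present.

**Proposition 3.2.**

*(a) If $\gamma\in\{0,1\}$, then $|K|<1$ at every fixed point with $c_*>0$ and $\lambda>0$.*

*(b) For $\gamma\in(0,1)$, let $a_\gamma$ solve $(1-\gamma)a=\gamma\sqrt{2T(a)}$, and put $\bar K_\gamma=\Phi(-a_\gamma)/T(a_\gamma)$. Then $\bar K_\gamma>1$, and $\bar K_\gamma\to\infty$ as $\gamma\uparrow1$. There are $\delta$, $\sigma$ and two-point priors $\Pi$ with $K_0$ arbitrarily close to $\bar K_\gamma$.*

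### 3.2 AMP Reaches the SGL Estimate and Then Leaves It

**Theorem 1.** *Assume (A1)–(A5), $\gamma\in(0,1)$ and $K_0>1$. There is $\alpha_1<\alpha_0$ such that, for every $\alpha\in(\alpha_1,\alpha_0)$, we have $K>1$ and the algorithm (2.1)–(2.2) has the following properties. Fix $\varepsilon\in(0,1)$ and put*

$$
T_p=\frac{\log p}{2\log K}.
$$

*(a) For every sequence $t_p\to\infty$,*

$$
\max_{t_p\le t\le(1-\varepsilon)T_p}\ \frac1p\|\beta^t-\hat\beta\|^2\overset{\mathbb P}{\longrightarrow}0 .
$$

*(b) With probability tending to one, there is $t^\dagger\le(1+\varepsilon)T_p$ such that*

$$
(\beta^t,z^t)=(0,y)\quad\text{for } t=t^\dagger,\ t^\dagger+2,\ t^\dagger+4,\dots,\qquad\text{and}\qquad \inf_{t\ge t^\dagger}\frac1p\|\beta^t-\hat\beta\|^2\ge d_0 .
$$

*Here $d_0>0$ does not depend on $p$ or $\varepsilon$.*

Combining this with the two propositions gives the following.

**Corollary 3.3.** *For every $\gamma\in(0,1)$ there is an instance in which the limits in (1.2) cannot be exchanged. For every $\varepsilon>0$ there is an instance, with $\gamma$ close to one, in which $\inf_{t\ge\varepsilon\log p}\|\beta^t-\hat\beta\|^2/p$ exceeds a positive constant with probability tending to one.*

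The next theorem shows that the boundary $K_0=1$ is sharp. It also shows that the usual data-driven thresholds (see [10]) remove the failure. Write $\hat x_t=\|z^t\|^2/n$.

**Theorem 2.** *Assume (A1)–(A5) and $\gamma\in(0,1)$. Suppose that either $K_0<1$ and the thresholds are given by (2.2), or $K_0$ is arbitrary and the algorithm uses $\theta_t=\alpha\sqrt{\hat x_t}$. Then, for all $\alpha<\alpha_0$ sufficiently close to $\alpha_0$ and every $t_p\to\infty$,*

$$
\sup_{t\ge t_p}\frac1p\|\beta^t-\hat\beta\|^2\overset{\mathbb P}{\longrightarrow}0 .
$$

### 3.3 The Empirical Recursion

Both theorems rest on one lemma. We write $Y\prec b$ if $|Y|\le b(\log p)^C$, simultaneously for all indices in question, with probability tending to one.

Let $\bar w=\sigma\sqrt n\,w/\|w\|$. A *run* is the iteration (2.1) with noise $\kappa\bar w$, where $|\kappa-1|\le p^{-1/2}\log p$, and with arbitrary thresholds in $[\lambda_{\max}/2,2\lambda_{\max}]$. Both $\kappa$ and the thresholds may depend on the data. A run is *admissible at time $t$* if $c_{s,l}\le\bar c$ for all $s<t$ and all $l$. For $a\in[\gamma\lambda_{\max}/3,3\gamma\lambda_{\max}]$, its *errors* are

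$$
\begin{aligned}
e^z_t&=\hat x_t-\kappa^2\sigma^2-\|\beta^t-\beta\|^2/n,\\
e^v_{t,l}(a)&=\|\operatorname{soft}(u^t_l;a)\|^2/p_l-v(\hat x_t,a),\\
e^m_{t,l}(a)&=\langle\beta_l,\operatorname{soft}(u^t_l;a)\rangle/p_l-m(\hat x_t,a).
\end{aligned}
$$

**Lemma 3.4.** *Assume (A1)–(A5), let $\gamma\in(0,1)$, and let $\bar c$ be sufficiently small.*

*(a) All three errors are $\prec p^{-1/2}$, uniformly over $t\ge0$, $l$, $a$ and runs admissible at time $t$.*

*(b) With probability tending to one, the following holds for all $t\le\log p$ and all pairs of runs admissible at time $t$. If*

$$
\max_{s\le t}\big(\|\beta^s-\beta'^s\|+\|z^s-z'^s\|\big)+\max_{s<t}\|B_s-B'_s\|_F\le p^{0.45},
$$

*then their corresponding errors at time $t$ differ by at most $p^{-0.52}$.*

Part (a) reduces AMP to a perturbed scalar recursion. Part (b) is used to show that the perturbations do not cancel the fluctuation of $\|w\|^2$. The proof of Theorem 1 then follows this outline:

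$$
\boxed{\ \text{fluctuation of order }p^{-1/2}\ \longrightarrow\ |\hat x_t-x_t|=K^tp^{-1/2+o(1)}\ \longrightarrow\ \text{two-cycle through }(0,y)\ }
$$

## 4 A Numerical Example

The numbers here are evaluations of the formulas above, not simulations, and no proof depends on them. Take $\gamma=0.5$, $\delta=0.1$, $\sigma=0.3$ and $\Pi=10\times\mathrm{Bernoulli}(0.001)$. Then $x_0=1.09$ and $\lambda_{\max}\approx1.33$. At the top of the path, $P\approx0.526$, $v\approx0.440$ and $m\approx0.0934$, so $K_0\approx1.12$. For penalties just below $\lambda_{\max}$, the breakdown time is about $4.6\log p$ to leading order. The constants in Proposition 3.2 include $\bar K_{0.5}\approx1.58$ and $\bar K_{0.9}\approx3.2$.

## 5 Discussion and Future Work

The guarantee (1.2) cannot be extended in general to $t=\varepsilon\log p$ for any fixed $\varepsilon>0$. This is so even though the objective is convex and state evolution converges geometrically. With precomputed thresholds, one must also check the derivative of $F$ at a fixed threshold.

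Our theorems cover an interval of penalties below $\lambda_{\max}$, whose length we have not computed. This restriction makes (2.3) a contraction for fixed parameters. We expect the same breakdown time at other penalties with $K>1$, but have not proved it. The borderline case $K_0=1$ with precomputed thresholds also remains open, as does the case of priors that differ between groups.

## Appendix A. Proof of Main Results

We prove Theorems 1 and 2 using Lemma 3.4 and the scalar calculations of Appendix B. Statements about the iterates hold with probability tending to one.

Let $\tilde F$ be $F$ with $\tilde c$ in place of $c$. By Appendix B, we may choose compact intervals $I$ around $x_0$ and $J$ around $\lambda_{\max}$ such that, on $I\times J$,

$$
F=\min(\tilde F,x_0),\qquad c\le\bar c/2,\qquad 0<K_-\le-\partial_x\tilde F\le K_+ . \tag{A.1}
$$

We take $K_->1$ if $K_0>1$, and $K_+<1$ if $K_0<1$. After shrinking $I$ and taking $\alpha$ close to $\alpha_0$, we have $\alpha\sqrt x\in J$ on $I$, and $x\mapsto F(x,\alpha\sqrt x)$ is a contraction there.

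**Step 1: a scalar recursion for all times.** Suppose a run is admissible at time $t$ and $(\hat x_t,\theta_t)\in I\times J$. Lemma 3.4(a) gives

$$
c_{t,l}-c(\hat x_t,\theta_t)\prec p^{-1/2}, \tag{A.2}
$$

so the run is admissible at time $t+1$.

Put $\xi=(\kappa^2-1)\sigma^2$ and $H_t(v,m)=c^2v-2cm$, where $c=(1-(1-\gamma)\theta_t/\sqrt v)_+$. Expanding $\|\beta^{t+1}-\beta\|^2$ gives

$$
\hat x_0=x_0+\xi+E_0,\qquad \hat x_{t+1}=F(\hat x_t,\theta_t)+\xi+E_{t+1}. \tag{A.3}
$$

Here $E_0=\|\beta\|^2/n-\mathbb E\Pi^2/\delta+e^z_0$ and

$$
E_{t+1}=\frac{\|\beta\|^2}n-\frac{\mathbb E\Pi^2}\delta+e^z_{t+1}+\sum_l\frac{p_l}n\big[H_t(v+e^v_{t,l},m+e^m_{t,l})-H_t(v,m)\big]+O(1/p), \tag{A.4}
$$

with everything evaluated at $x=\hat x_t$ and $a=\gamma\theta_t$. In particular $\xi,E_t\prec p^{-1/2}$.

We check that $\hat x_t$ stays in $I$. For the thresholds (2.2), $F\le x_0$ and $F$ is nonincreasing in $x$. By induction,

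$$
F(x_0,\theta_t)-o(1)\le\hat x_{t+1}\le x_0+o(1).
$$

This range lies in $I$ when $\alpha$ is close to $\alpha_0$. For the thresholds $\alpha\sqrt{\hat x_t}$, contraction gives $|\hat x_t-x_*|\le x_0-x_*+o(1)$. Thus (A.2) and (A.3) hold for all $t\ge0$ in both cases.

Let $\hat P_{t,l}(a)$ be the fraction of coordinates in group $l$ with $|u^t_j|>a$. It is monotone in $a$ and is half the second derivative in $a$ of $\|\operatorname{soft}(u^t_l;a)\|^2/p_l$. Likewise $\partial_a^2v=2P$. Forward and backward second differences with step $h$ therefore give $\hat P_{t,l}(a)-P(\hat x_t,a)\prec h+p^{-1/2}h^{-2}$. Taking $h=p^{-1/6}$, we obtain, for $a$ in a neighborhood of $\gamma J$,

$$
\hat P_{t,l}(a)-P(\hat x_t,a)\prec p^{-1/6},\qquad \omega_t-\frac{c(\hat x_t,\theta_t)P(\hat x_t,\gamma\theta_t)}\delta\prec p^{-1/6}. \tag{A.5}
$$

**Step 2: identifying the minimizer.** Suppose $\hat x_t-x_t=o(1)$ uniformly for $t\le\bar t$, where $\bar t$ may be infinite. We claim that $\|\beta^t-\hat\beta\|=o(\sqrt p)$ uniformly for $t_p\le t\le\bar t$.

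By (A.2) and (A.5), the parameters equal $(c_*,c_*P_*/\delta,\theta_*)+o(1)$ for $t_p/2\le t\le\bar t$. Contraction of (2.3) then gives

$$
\|\beta^{t}-\beta^{t-1}\|+\|z^{t}-z^{t-1}\|=o(\sqrt p)\qquad(t_p\le t\le\bar t).
$$

Put $b=\beta^t$. Proximal optimality gives $u^{t-1}-b=\theta_{t-1}g$ with $g\in\partial N(b)$ and $\|g\|\le\sqrt p$. Since $y-Xb=z^t-\omega_{t-1}z^{t-1}$, calibration yields

$$
\|X^\top(y-Xb)-\lambda g\|=o(\sqrt p).
$$

Also $\lambda N(\hat\beta)\le\|y\|^2/2$, so $\|\hat\beta\|\le C\sqrt p$. Put $\Delta=\hat\beta-b$. Comparing the objective at $\hat\beta$ and at $b$ gives

$$
\tfrac12\|X\Delta\|^2+\lambda\big[N(\hat\beta)-N(b)-\langle g,\Delta\rangle\big]=o(p).
$$

Let $\Delta^\parallel$ be the projection of $\Delta$ on the span of the $L$ unit vectors $\bar b_l=b_l/\|b_l\|$, and let $\Delta^\perp=\Delta-\Delta^\parallel$. The bracket is at least

$$
(1-\gamma)\sum_l\sqrt{p_l}\,\big(\|\hat\beta_l\|-\langle\hat\beta_l,\bar b_l\rangle\big)\ge\|\Delta^\perp\|^2/C .
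$$

Hence $\|\Delta^\perp\|$ and $\|X\Delta^\parallel\|$ are $o(\sqrt p)$.

It remains to bound $X$ from below on this span. Let $\bar S_l$ be the unit vector along $\operatorname{soft}((X^\top y)_l;\gamma\lambda_{\max})$. Given $(\beta,y)$, project the columns of $X$ on $y^\perp$. The result is independent of $X^\top y$. In an orthonormal basis of $y^\perp$, it has $n-1$ independent centered Gaussian rows with covariance

$$
\frac1n\Big(I-\frac{\beta\beta^\top}{\|\beta\|^2+n\sigma^2}\Big)\succeq\frac{\sigma^2/x_0-o(1)}{n}\,I .
$$

So $\|Xf\|^2\ge(\sigma^2/x_0-o(1))\|f\|^2$ on the $L$-dimensional span of the $\bar S_l$. By (2.4), $\|\bar b_l-\bar S_l\|\le C(\bar c+|\theta_{t-1}-\lambda_{\max}|)$. If $\bar c$ and $J$ were chosen small enough, it follows that $\|X\Delta^\parallel\|\ge\sigma\|\Delta^\parallel\|/(2\sqrt{x_0})$. This proves the claim.

**Proof of Theorem 2.** In either case, (A.3) is a contracting recursion with errors $\prec p^{-1/2}$. Hence $\sup_t|\hat x_t-x_t|\prec p^{-1/2}$, and Step 2 applies with $\bar t=\infty$. ∎

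**Proof of Theorem 1.** Now $K_->1$. Put $k_t=-\partial_xF(x_t,\theta_t)$, so that $k_t\ge K_-$ and $k_t\to K$. Since $x_{t+1}\le x_1<x_0$, the points $(x_t,\theta_t)$ stay a fixed distance from the set $\tilde c=0$. Thus $F$ is uniformly smooth near them.

**Step 3: the initial fluctuation survives.** Let $t_1=\lceil\sqrt{\log p}\rceil$. Compare the actual run with the run having $\kappa=1$, which we mark by primes. The primed run depends only on $(X,\beta,\bar w)$. It is therefore independent of $\xi=\|w\|^2/n-\sigma^2$.

For $t\le t_1$, (A.3) places both $\hat x_t$ and $\hat x'_t$ within $p^{-1/2+o(1)}$ of $x_t$. By (A.2) and (A.5), the parameters of the two runs differ by at most $p^{-1/6+o(1)}$. By contraction, their states differ in norm by at most $p^{1/3+o(1)}$.

Suppose a coordinate exceeds the soft threshold in only one run. Then either it is within $h$ of that threshold, or it moves by more than $h$. By (A.5), with $h=p^{-1/9}$, the number of such coordinates is at most

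$$
p^{o(1)}\big(ph+p^{5/6}+p^{2/3}h^{-2}\big)=p^{8/9+o(1)} .
$$

So $\|B_t-B'_t\|_F\le p^{4/9+o(1)}$, and Lemma 3.4(b) applies.

In both runs, the bracket in (A.4) equals

$$
\nabla H_t\big(v(x_t,\gamma\theta_t),m(x_t,\gamma\theta_t)\big)\cdot(e^v_{t,l},e^m_{t,l})+O(p^{-1+o(1)}).
$$

Hence $E_t-E_t'=O(p^{-0.52})$ for $t\le t_1$. Subtracting the two recursions (A.3) and linearizing gives

$$
\hat x_{t_1}-\hat x'_{t_1}=A\,\xi+O(p^{-0.52+o(1)}),\qquad A=\sum_{r=0}^{t_1}\prod_{s=r}^{t_1-1}(-k_s).
$$

The terms of $A$ alternate in sign and decrease in magnitude, so $|A|\ge(1-1/K_-)K_-^{t_1}$. The density of $\sqrt p\,\xi$ is bounded uniformly for large $p$. Conditioning on the primed run, we obtain

$$
\mathbb P\big(|\hat x_{t_1}-x_{t_1}|\le K_-^{t_1/2}p^{-1/2}\big)\le CK_-^{-t_1/2}+o(1)\to0. \tag{A.6}
$$

**Step 4: exponential growth.** The factor $K_-^{t_1/2}$ eventually exceeds every power of $\log p$. By (A.6), the deviation at time $t_1$ dominates every later error in (A.3).

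Fix $1<K'<K<K''$. For a small constant $\varepsilon_0>0$, induction gives

$$
K'|\hat x_t-x_t|\le|\hat x_{t+1}-x_{t+1}|\le K''|\hat x_t-x_t|
$$

from time $t_1$ until the first time $t_2$ at which $|\hat x_t-x_t|\ge\varepsilon_0$. The starting deviation is $p^{-1/2+o(1)}$. Taking $K'$ and $K''$ close to $K$ gives

$$
\max_{t\le(1-\varepsilon)T_p}|\hat x_t-x_t|=o(1),\qquad t_2\le(1+\varepsilon/2)T_p .
$$

Step 2 now proves part (a). Together with the bound on $e^z_t$, it also gives

$$
\|\hat\beta-\beta\|^2/n=x_*-\sigma^2+o(1). \tag{A.7}
$$

**Step 5: the two-cycle.** Uniformly for $t\ge t_1$,

$$
\hat x_{t+1}=\min\{\tilde F(\hat x_t,\theta_*),x_0\}+o(1).
$$

While the first term is the smaller one, $|\hat x_{t+1}-x_*|\ge K_-|\hat x_t-x_*|-o(1)$. Since $I$ is bounded, this can last only a bounded number of steps after $t_2$. We then reach a time with $\hat x_t=x_0+o(1)$.

The next value is $x_-+o(1)$, where $x_-=F(x_0,\theta_*)\in I$. By (A.1),

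$$
x_-\le x_*-K_-(x_0-x_*),\qquad \tilde F(x_-,\theta_*)\ge x_*+K_-^2(x_0-x_*)>x_0 .
$$

Hence $\tilde c(x_-,\theta_*)<0$. By the bound on $e^v$, every group at time $t+1$ is strictly below its group threshold. The proximal operator and its divergence both vanish, so $(\beta^{t+2},z^{t+2})=(0,y)$. Then $\hat x_{t+2}=\hat x_0=x_0+o(1)$, and the argument repeats forever. Set $t^\dagger=t+2$.

From time $t^\dagger$ on, $\|\beta^t-\beta\|^2/n$ is uniformly within $o(1)$ of $x_0-\sigma^2$ or of $x_--\sigma^2$. By (A.7) and the triangle inequality, part (b) holds with

$$
d_0=\frac\delta2\min_{x\in\{x_-,x_0\}}\Big(\sqrt{x-\sigma^2}-\sqrt{x_*-\sigma^2}\Big)^2 .\qquad ∎
$$

## Appendix B. Analysis of State Evolution

The heat equation gives $\partial_xv=P$, so $\partial_x\tilde c=(1-\tilde c)P/(2v)$. Therefore

$$
\delta\,\partial_x\tilde F=\tilde cP-(1-\tilde c)\frac{mP}v-2\tilde c\,\partial_xm . \tag{B.1}
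$$

**Proof of Proposition 3.1.** We have $\tilde F-x_0=-\tilde c\,(2m-\tilde cv)/\delta$. Near $(x_0,\lambda_{\max})$, this has the sign opposite to $\tilde c$, so $F=\min(\tilde F,x_0)$. By (B.1), $\partial_x\tilde F=-K_0$ at that point.

Along $\theta=\alpha\sqrt x$ we have $v/x=\mathbb E\operatorname{soft}(\Pi/\sqrt x+Z;\gamma\alpha)^2$, whose derivative in $x$ is $-m/x^2$. Consequently, by Cauchy–Schwarz,

$$
0<\frac{d}{dx}\tilde F(x,\alpha_0\sqrt x)\Big|_{x=x_0}=\frac{m^2}{\delta x_0v}\le\frac{\mathbb E\Pi^2}{\delta x_0}<1 .
$$

So $x\mapsto\tilde F(x,\alpha\sqrt x)$ is an increasing contraction near $x_0$, uniformly for $\alpha$ near $\alpha_0$.

For $\alpha<\alpha_0$ we have $0<x_0-x_1=O(\alpha_0-\alpha)$. Hence $x_t$ decreases geometrically to a limit $x_*=x_0-O(\alpha_0-\alpha)$, which is continuous in $\alpha$. Since $x_*<x_0$, we have $c_*>0$. The claims about $\lambda$ and $K$ follow from continuity and $\theta_*<\lambda_{\max}$.

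Finally, $(1-\gamma)\alpha_0$ is the $L^2$ norm of $\operatorname{soft}(\Pi/\sqrt{x_0}+Z;\gamma\alpha_0)$, and $\sqrt{2T(\gamma\alpha_0)}$ is that of $\operatorname{soft}(Z;\gamma\alpha_0)$. Their squared difference is at most $\mathbb E\Pi^2/x_0<\delta$. So $\alpha_0$ is an interior point of $\mathcal A(\gamma)$. ∎

**Proof of Proposition 3.2.** (a) At such a fixed point, $cP<\delta$ and $\mathbb E(cS-\Pi)^2<\delta x$.

If $\gamma=0$, then $P=1$, $m=\mathbb E\Pi^2$ and $v=m+x$. So $\delta K=(1-c)m/v-c$, and

$$
-\delta<-c\le\delta K\le(1-2c)\frac mv\le(1-c)^2\frac mx<\delta .
$$

If $\gamma=1$, then $\delta K=2\partial_xm-P$. Put $U=\Pi/\sqrt x$ and $Q=\mathbb P(|U+Z|>\alpha\mid U)$. Then

$$
2\partial_xm=\mathbb E\big[U(\phi(\alpha-U)-\phi(\alpha+U))\big]\ge0 .
$$

The difference of densities is the conditional covariance of $Z$ and $\mathbf 1\{|U+Z|>\alpha\}$. Therefore

$$
2\partial_xm\le\mathbb E\big[|U|\sqrt{Q(1-Q)}\big]\le\tfrac12\mathbb E\big[Q+U^2(1-Q)\big]\le\tfrac12\big(P+\mathbb E(S-\Pi)^2/x\big)<\delta .
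$$

Both $P$ and $2\partial_xm$ lie in $[0,\delta)$, so $|K|<1$.

(b) For $a>0$ we have $\Phi(-a)-T(a)=a(\phi(a)-a\Phi(-a))>0$, so $\bar K_\gamma>1$. As $\gamma\uparrow1$, we have $a_\gamma\to\infty$ and $1/\bar K_\gamma=\mathbb E[(Z-a_\gamma)^2\mid Z>a_\gamma]\to0$.

Take $\sigma<1$, put $e=\delta(1-\sigma^2)$, and let $\Pi=\mu\times\mathrm{Bernoulli}(e/\mu^2)$. Then $x_0=1$. As $\mu\to\infty$, locally uniformly in $a$,

$$
P\to2\Phi(-a),\qquad v\to2T(a)+e,\qquad m\to e .
$$

Thus $K_0\to2(1-\sigma^2)\Phi(-a)/(2T(a)+e)$, where $a$ solves $(1-\gamma)a=\gamma\sqrt{2T(a)+e}$. Now let $\delta,\sigma\to0$. ∎

## Appendix C. Analysis of the Empirical Recursion

We prove Lemma 3.4. The coefficient $\omega_t$ is discontinuous in $X$, so we first freeze the parameters and prove estimates uniformly over their values. Differentiating the iterates and controlling a Gaussian divergence follows [2, 3]. The passage to empirical averages is Stein's method [14].

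Condition on $(\beta,\bar w)$. In this appendix $w$ denotes $\kappa\bar w$. With probability tending to one, $X\in\Omega$ and $\|y\|^2/n=x_0+o(1)$ uniformly in $\kappa$. For small $\bar c$, (2.4) then gives $\hat x_t\in[x_0/2,2x_0]$.

### C.1 Frozen Recursions

A *frozen recursion* consists of at most $\bar k=\lceil20\log p\rceil$ steps of (2.3), started at $(0,y)$. Its parameters and its $\kappa$ are deterministic points of a grid of mesh $p^{-3}$ in their allowed ranges. We keep the same notation for its iterates, and set $h^s=\beta^s-\beta$. Define

$$
A_s=\begin{pmatrix}I\\-X\end{pmatrix}B_s\begin{pmatrix}I&X^\top\end{pmatrix}+\omega_s\begin{pmatrix}0&0\\0&I\end{pmatrix},\qquad
\begin{pmatrix}R^{uu}_{ts}&R^{uz}_{ts}\\R^{zu}_{ts}&R^{zz}_{ts}\end{pmatrix}=\begin{pmatrix}I&X^\top\\0&I\end{pmatrix}A_{t-1}\cdots A_s .
$$

On $\Omega$ we have $\|A_s\|_{\rm op}\le\rho$, so each block has operator norm at most $C\rho^{t-s}$. The chain rule gives, almost everywhere,

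$$
\begin{aligned}
dz^t&=\sum_{s\le t}\big(-R^{zz}_{ts}\,dX\,h^s+R^{zu}_{ts}\,dX^\top z^s\big),\\
du^t&=\sum_{s\le t}\big(-R^{uz}_{ts}\,dX\,h^s+R^{uu}_{ts}\,dX^\top z^s\big).
\end{aligned} \tag{C.1}
$$

The convention at kinks is immaterial, because a Lipschitz function has zero gradient almost everywhere on each level set.

A *test* consists of a vector $q\in\{z^t,z^t+w\}$ and a vector $f$ with entries $f_j=\chi_j(u^r_j)$, where $r\in\{t-1,t\}$. The functions $\chi_j$ are deterministic, continuous and piecewise $C^1$, with $|\chi_j(0)|+|\chi_j'|\le C$. Put

$$
D=\operatorname{diag}(\chi_j'(u_j^r)),\qquad \mathfrak d=q^\top Xf-\frac1n\sum_{i,j}\frac{\partial(q_if_j)}{\partial X_{ij}} .
$$

Substitute (C.1) into $\mathfrak d$. The blocks $R^{zu}$ and $R^{uz}$ contribute

$$
\frac1n\sum_s(z^s)^\top R^{zu}_{ts}f\qquad\text{and}\qquad\frac1n\sum_s(h^s)^\top DR^{uz}_{rs}q,
$$

both of which are $O(1)$. Since $R^{zz}_{tt}$ and $R^{uu}_{rr}$ are identity matrices, we obtain

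$$
\begin{aligned}
\mathcal E&:=q^\top Xf+\langle h^t,f\rangle-\frac{\operatorname{tr}D}n\langle z^r,q\rangle\\
&=\mathfrak d-\sum_{s<t}\operatorname{tr}(R^{zz}_{ts})\frac{\langle h^s,f\rangle}n+\sum_{s<r}\operatorname{tr}(DR^{uu}_{rs})\frac{\langle z^s,q\rangle}n+O(1).
\end{aligned} \tag{C.2}
$$

We will use polynomially many tests for each recursion. The total number of recursions and tests is at most $\exp(C\log^2p)$.

### C.2 The Divergence Term

The following is a form of the classical Gaussian change-of-variables inequality; see [15].

**Lemma C.1.** *Let $G$ be a standard Gaussian vector, and let $V$ be a $\Lambda$-Lipschitz vector field on an open set $\mathcal O$. For $0<\nu\le1/(2\Lambda)$ and $\ell>0$,*

$$
\mathbb P\Big(G\in\mathcal O,\ |\langle G,V\rangle-\operatorname{div}V|>\nu\big(\|V\|^2+\|\nabla V\|_F^2\big)+\ell/\nu\Big)\le2e^{-\ell}.
$$

*Proof.* The map $g\mapsto g+\nu V(g)$ is injective on $\mathcal O$. Changing variables gives

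$$
\mathbb E\big[\mathbf 1_{\mathcal O}\,e^{-\nu\langle G,V\rangle-\nu^2\|V\|^2/2}\det(I+\nu\nabla V)\big]\le1 .
$$

If $\|A\|_{\rm op}\le1/2$, the series for the logarithm gives $\log\det(I+A)\ge\operatorname{tr}A-\|A\|_F^2$. Apply Markov's inequality, and repeat with $-V$. ∎

Take $G=\sqrt nX$, $V=qf^\top/\sqrt n$, and the convex set $\mathcal O=\sqrt n\,\Omega$. Then $\langle G,V\rangle-\operatorname{div}V=\mathfrak d$. The map $dX\mapsto R\,dX\,h$ has operator norm $\|R\|_{\rm op}\|h\|$ and Frobenius norm $\|R\|_F\|h\|$. So (C.1) shows that $V$ is $C$-Lipschitz in $G$, and that

$$
\|V\|+\|\nabla V\|_F\le C(\|f\|+\|D\|_F).
$$

For two recursions, with tests at the same times and the same choice of $q$, put

$$
\begin{aligned}
d={}&\max_s\big(\|z^s-z'^s\|+\|h^s-h'^s\|+\|B_s-B'_s\|_F+\sqrt p\,|\omega_s-\omega_s'|\big)\\
&+\|w-w'\|+\|f-f'\|+\|D-D'\|_F .
\end{aligned}
$$

Telescoping gives $\|R_{ts}-R'_{ts}\|_F\le Cd\,(t-s)\rho^{t-s-1}$. Hence $\|V-V'\|+\|\nabla(V-V')\|_F\le Cd$.

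Apply Lemma C.1 to every $V$ and every $V-V'$, with $\ell=C\log^2p$ and all dyadic $\nu$ between $1/p$ and a small constant. A union bound followed by the best choice of $\nu$ gives

$$
\mathfrak d\prec1+\|f\|+\|D\|_F,\qquad \mathfrak d-\mathfrak d'\prec1+d. \tag{C.3}
$$

We first use this to show that few coordinates lie near a threshold:

$$
W_t:=\#\big\{j:\big||u^t_j|-\gamma\theta_t\big|\le1/p\big\}\prec1. \tag{C.4}
$$

Take $q=z^t$ and $r=t$. Let $\chi_j'$ be the indicator of the two windows, with $\chi_j(0)=0$. Then $\|f\|\le2p^{-1/2}$ and $\operatorname{tr}D=\|D\|_F^2=W_t$. Also $\mathcal E=-\hat x_tW_t+O(1)$ and $|\operatorname{tr}(DR^{uu}_{ts})|\le C\rho^{t-s}W_t$. By (C.2),

$$
(x_0/2-C\rho)W_t\le|\mathfrak d|+C\prec1+\sqrt{W_t}.
$$

For small $\bar c$, this proves (C.4).

### C.3 The Trace Terms

In the next lemma, $B_0,\dots,B_{\bar k-1}$ are arbitrary diagonal matrices with entries in $[0,\bar c]$, and $D$ is an arbitrary diagonal matrix with entries in $[-1,1]$. The blocks $R_{ts}$ are formed with the *matched* values $\omega_s=\operatorname{tr}B_s/n$.

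**Lemma C.2.** *For $s<t\le\bar k$, let $\Psi(B,D)$ be either $\operatorname{tr}R^{zz}_{ts}$ or $\operatorname{tr}(DR^{uu}_{ts})$. If $\bar c$ is small enough, then uniformly over all these choices,*

$$
\Psi(B,D)-\Psi(B',D')\prec1+\max_r\|B_r-B'_r\|_F+\|D-D'\|_F .
$$

*In particular $\Psi(B,D)\prec\sqrt p$, since $\Psi(0,0)=0$.*

*Proof.* First fix $B$ and $D$. All quantities below are bounded by $(C+C\|X\|_{\rm op})^{C\log p}$. The complement of $\Omega$ therefore contributes an exponentially small amount to their expectations.

We claim that $\mathbb E\Psi=O(1)$. For $t>s$, the definitions give

$$
R^{uu}_{ts}=X^\top R^{zu}_{ts}+B_{t-1}R^{uu}_{t-1,s},\qquad R^{zz}_{ts}=-XB_{t-1}R^{uz}_{t-1,s}+\omega_{t-1}R^{zz}_{t-1,s}.
$$

For $\mathsf a,\mathsf b\in\{u,z\}$, with $R_{s-1,s}=0$, differentiation gives

$$
dR^{\mathsf{ab}}_{ts}=\sum_{r=s}^t\big(-R^{\mathsf az}_{tr}\,dX\,B_{r-1}R^{u\mathsf b}_{r-1,s}+R^{\mathsf au}_{tr}\,dX^\top R^{z\mathsf b}_{rs}\big).
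$$

Take traces in the two recursions and integrate by parts in the explicit factor $X^\top$ or $X$. Each $r$ produces a product of two traces and a single trace, both divided by $n$. The single traces contribute $O(1)$ in total. In the first recursion, the product with $r=t$ cancels the term $B_{t-1}R^{uu}_{t-1,s}$. In the second, the product with $r=t-1$ cancels the term containing $\omega_{t-1}$, because $\omega_{t-1}$ is matched. What remains is

$$
\begin{aligned}
\mathbb E\operatorname{tr}(DR^{uu}_{ts})&=-\frac1n\sum_{s<r<t}\mathbb E\big[\operatorname{tr}R^{zz}_{tr}\cdot\operatorname{tr}(DB_{r-1}R^{uu}_{r-1,s})\big]+O(1),\\
\mathbb E\operatorname{tr}R^{zz}_{ts}&=-\frac1n\sum_{s\le r<t-1}\mathbb E\big[\operatorname{tr}(B_{t-1}R^{uu}_{t-1,r})\cdot\operatorname{tr}R^{zz}_{rs}\big]+O(1).
\end{aligned}
$$

On $\Omega$, each trace has gradient in $X$ of Frobenius norm at most $C\sqrt p$. By the Gaussian Poincaré inequality, its variance is $O(1)$. We may therefore factor the expectations at a total cost $o(1)$.

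Let $Q$ be the supremum of $|\mathbb E\Psi|$ over all choices. In each product, bound the first factor by $Q$ or $\bar cQ$, and the second by its operator norm times the dimension. This gives $Q\le C\bar cQ+C$. For small $\bar c$ we obtain $Q=O(1)$.

Now fix two choices, and put $e=\max_r\|B_r-B'_r\|_F+\|D-D'\|_F$. Expand the gradient of $\Psi-\Psi'$ by telescoping. Each term contains a difference factor of Frobenius norm at most $Ce$, and the other factors supply geometric decay in $t-s$. So $\Psi-\Psi'$ is $Ce$-Lipschitz on $\Omega$. Gaussian concentration for a Lipschitz extension gives

$$
\mathbb P\big(X\in\Omega,\ |\Psi-\Psi'|>C+Ce\sqrt{\ell/n}\big)\le2e^{-\ell}.
$$

Place all diagonal entries on a grid of mesh $p^{-2}$. There are at most $\exp(Cp\log^2p)$ pairs, so we may take $\ell=C'p\log^2p$ in a union bound. Rounding to this grid changes each trace by $o(1)$. ∎

### C.4 Proof of Lemma 3.4

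**Approximating a run.** Take a run admissible at time $t$, and put $k=\min(t,\bar k)$. Round $\kappa$ and the parameters of its last $k$ steps to the grid. This defines a frozen recursion. By contraction, its state at step $s$ differs from that of the run at time $t-k+s$ by at most

$$
Cp^{-5/2}+C\rho^s\sqrt p\,\mathbf 1\{t>\bar k\}.
$$

This is $O(p^{-5/2})$ for all $s$ if $t\le\bar k$, and for $s\ge k/2$ otherwise. At such steps, the indicators in $B_s$ can differ from those of the run only in the windows of (C.4). Thus the frozen recursion satisfies

$$
n\omega_s-\operatorname{tr}B_s\prec1. \tag{C.5}
$$

Consider (C.2) at the last step $k$. By (C.5), replacing the $\omega_s$ by their matched values changes each trace by an amount $\prec1$. When $t>\bar k$, the traces that start before step $k/2$ are $O(n\rho^{k/2-1})=o(1)$ with either choice. Lemma C.2 is uniform in $B$ and $D$, so it applies to our random matrices after rescaling $D$. Together with (C.3), it gives

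$$
\mathcal E\prec\sqrt p,\qquad \mathcal E-\mathcal E'\prec1+d. \tag{C.6}
$$

For the second bound we also used that the normalized inner products in (C.2) are bounded and differ by at most $Cd/\sqrt p$.

**The error $e^z$.** Take $q=z^k+w$ and $f=h^k$, so that $r=k-1$ and $D=B_{k-1}$. Since $Xh^k=w-z^k+\omega_{k-1}z^{k-1}$,

$$
\mathcal E=\|w\|^2+\|h^k\|^2-\|z^k\|^2+\big(\omega_{k-1}-\operatorname{tr}B_{k-1}/n\big)\langle z^{k-1},q\rangle .
$$

For $k=0$, take $f=-\beta$ and $D=0$; the last term is then absent. By (C.5), $\mathcal E+ne^z_t\prec1$.

**The errors $e^v$ and $e^m$.** Let $\psi_j(u)$ be $\operatorname{soft}(u;a)^2$ or $\beta_j\operatorname{soft}(u;a)$ for $j$ in group $l$, and zero otherwise. For $x\in[x_0/2,2x_0]$, define

$$
\chi_j(u)=\int_0^1\mathbb E\,\psi_j'(Y_\zeta)\,d\zeta,\qquad Y_\zeta=\beta_j+\zeta(u-\beta_j)+\sqrt{(1-\zeta^2)x}\,Z .
$$

Integrating the derivative of $\mathbb E\psi_j(Y_\zeta)$ in $\zeta$ gives Stein's equation

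$$
(u-\beta_j)\chi_j(u)-x\chi'_j(u)=\psi_j(u)-\mathbb E\psi_j(\beta_j+\sqrt xZ). \tag{C.7}
$$

The distribution $\psi_j''$ is a bounded step function or a bounded combination of two point masses. Hence $|\mathbb E\psi_j''(Y_\zeta)|\le C(1-\zeta^2)^{-1/2}$, and its derivatives in $(u,x,a)$ are at most $C(1-\zeta^2)^{-1}$. The derivatives of $\mathbb E\psi'_j(Y_\zeta)$ in these variables are at most $C(1-\zeta^2)^{-1/2}$. It follows that $\chi_j$ is uniformly Lipschitz in $(u,x,a)$. Interpolating the first two bounds shows that $\chi_j'$ is uniformly $\tfrac12$-Hölder in $(u,x,a)$.

Use this test with $q=z^k$ and $r=k$, and with $(x,a)$ equal to $(\hat x_t,a)$ rounded to mesh $p^{-3}$. Then

$$
\mathcal E=\langle u^k-\beta,f\rangle-\frac{\|z^k\|^2}{n}\operatorname{tr}D.
$$

By (C.7) and the regularity just proved, in terms of the original run,

$$
\mathcal E=\sum_j\big[\psi_j(u^t_j)-\mathbb E_Z\psi_j(\beta_j+\sqrt{\hat x_t}Z)\big]+O(1).
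$$

Thus $e^v_{t,l}(a)$, or $e^m_{t,l}(a)$, equals $\mathcal E/p_l+\Gamma(\hat x_t,a)+O(1/p)$. Here $\Gamma(x,a)$ is the centered average of the i.i.d. variables $\mathbb E_Z\psi_j(\beta_j+\sqrt xZ)$ over group $l$. These variables and their first two derivatives in $(x,a)$ are bounded. Hoeffding's inequality and a grid give $|\Gamma|+\|\nabla\Gamma\|\prec p^{-1/2}$ uniformly.

**Conclusion.** The first bound in (C.6) proves part (a). The events used do not depend on $t$, so the bound holds at all times simultaneously.

For part (b), the hypothesis gives $|\hat x_t-\hat x_t'|\le Cp^{-0.05}$ and $\|f-f'\|\le Cp^{0.45}$. By Hölder continuity, $\|D-D'\|_F^2\le Cp^{0.95}$. By (C.4) and (C.5), the remaining terms of $d$ are $O(p^{0.45})$. Hence $d\le Cp^{0.475}$. The second bound in (C.6) and the bound on $\nabla\Gamma$ show that corresponding errors differ by an amount $\prec p^{-0.525}$. This is at most $p^{-0.52}$ for large $p$. ∎
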